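# On the Bickel–Sakov Choice of m for Extreme Percentiles: Validity on the Whole Domain of Attraction and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel and Sakov showed that an adaptive choice of $m$ in the $m$ out of $n$ bootstrap gives valid confidence bounds for $F^{-1}(1-1/n)$. They assumed von Mises conditions, known normalizing constants and sampling with replacement. We prove validity for $F^{-1}(1-c/n)$ and every $F$ in a max-domain of attraction, with or without replacement, and without knowledge of the constants. When the bias decays regularly and the extreme value index is at least $-1$, the rule is within a constant factor of the best $m$ chosen in hindsight. With a Poisson resample size it attains the minimax rate $n^{-\beta/(2\beta+1)}$ for every smoothness $\beta>0$ in a model with a finite endpoint. For normal data its error has the oracle order $\log\log n/(\log n)^2$, against $1/\log n$ for the Gumbel approximation. The proofs rest on two distribution-free lower bounds for the criterion that the rule minimizes.

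*Key words and phrases.* $m$ out of $n$ bootstrap, subsampling, extreme percentile, oracle inequality.

## 1 Introduction

The ordinary bootstrap is inconsistent for the sample maximum. Resampling $m$ observations, with $m\to\infty$ and $m/n\to0$, is a general remedy for such failures (Politis and Romano [1994], Bickel et al. [1997]). For the maximum and a deterministic $m$, see Athreya and Fukuchi [1993], Deheuvels et al. [1993] and Fukuchi [1994].

Bickel, Götze and van Zwet suggested choosing $m$ where successive bootstrap distributions along a geometric grid are closest. Götze and Račkauskas [2001] proved that a choice of this kind has the oracle order in several examples, including the extreme of a uniform sample. Their conditions do not cover the percentile $F^{-1}(1-1/n)$. That problem is the subject of the main theorem, Theorem 4, of Bickel and Sakov [2008], which gives consistency under von Mises conditions when the scale constants are known. Bickel and Sakov conjectured the same for subsampling, and expected extensions to other percentiles and to weaker conditions. Their discussion of rates compares orders of magnitude one sequence $m$ at a time. It does not exclude a spuriously small value of the criterion somewhere on the growing grid. Dalitz and Lögler [2025] recommend the rule on the basis of simulations, and find the estimation of the scale by the method of Bertail et al. [1999] to be unreliable.

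We remove all conditions from the Bickel–Sakov theorem except the existence of a limit law, and we prove the subsampling conjecture (Theorem 2). We then determine the accuracy of the rule.

- It matches the best $m$ in hindsight when the bias decays regularly (Theorem 3). Von Mises conditions alone do not ensure this.
- It is minimax in a model with a finite endpoint (Theorem 4). For a density that is positive and differentiable at the endpoint, the sup norm rate is $n^{-1/3}$, not the $n^{-1/4}$ stated in their Section 4.2.
- For normal and similar tails it has the oracle order and is more accurate than the limit law (Theorem 5).

The new tool is Theorem 1, a finite sample bound on how small the criterion can be. Several other ideas are borrowed. Bauer and Reiß [2008] derived an oracle inequality from small ball bounds and geometric decay of the bias, for the analogous quasi-optimality rule in Gaussian inverse problems. Self-normalized subsampling for extreme quantiles appears in Chernozhukov and Fernández-Val [2011]; see also Bertail et al. [2004]. The order $n^{-1/3}$ is familiar from endpoint estimation (Bickel et al. [1997], Götze and Račkauskas [2001]). Our minimax lower bound is a two-point argument like that of Hall and Welsh [1984]. The treatment of normal tails uses the penultimate approximation (Cohen [1982], Gomes and de Haan [1999]).

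Section 2 defines the rule. Section 3 proves the distribution-free bounds, and Section 4 applies them to extrema. Technical lemmas are stated and proved in the Appendix.

## 2 The rule

Let $X_1,\dots,X_n$ be iid with distribution function $F$, and let $Y_1\ge\dots\ge Y_n$ be their ordered values. Put
$$N(x)=\#\{i:X_i>x\},\qquad Q(v)=F^{-1}(1-v),\qquad \hat Q(v)=\hat F_n^{-1}(1-v)=Y_{\lfloor nv\rfloor+1}.$$
Fix $c>0$, and let $b_m=Q(c/m)$ and $\hat b_m=\hat Q(c/m)$. For constants $a_m>0$, the distribution function of $a_n(Y_1-b_n)$ is $L_n(x)=F^n(b_n+x/a_n)$.

With *known scale* we set $\hat a_m=a_m$. With *estimated scale* we set
$$a_m^{-1}=Q(c/m)-Q(2c/m),\qquad \hat a_m^{-1}=\hat Q(c/m)-\hat Q(2c/m),$$
replacing a vanishing difference by 1. A *size* is an integer $m$ with $2\le m\le n$ and $m>c$. If the scale is estimated we require $m>2c$.

The resampled maximum, centered by $\hat b_m$ and multiplied by $\hat a_m$, has distribution function
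$$L_m^*(x)=\pi_m\big(N(\hat b_m+x/\hat a_m)\big),$$
where $\pi_m$ depends on the resampling scheme:

- (B) $m$ draws with replacement: $\pi_m(i)=(1-i/n)^m$.
- (S) $m$ draws without replacement: $\pi_m(i)=\binom{n-i}{m}/\binom nm$.
- (P) a Poisson($m$) number of draws with replacement: $\pi_m(i)=e^{-mi/n}$. An empty resample has maximum $-\infty$.

Let $\iota=1$ for (B) and (S), and $\iota=0$ for (P). The functions $\pi_m$ of (B) and (S) differ by at most $m/n$ (Lemma 1). Since $0\le e^{-s}-(1-s/m)^m\le1/m$ for $0\le s\le m$,
$$|\pi_m(i)-e^{-mi/n}|\le\iota\,(1/m+m/n).\tag{1}$$

Let $\|\cdot\|$ be the sup norm. Fix $0<q_1<q_2<1$ and $\bar m<\infty$. The rule has three steps.

1. Take a deterministic grid of sizes $n=m_0>m_1>\cdots$ with $q_1\le m_{j+1}/m_j\le q_2$, whose last element is at most $\bar m$.
2. Compute $D_j=\|L^*_{m_j}-L^*_{m_{j+1}}\|$.
3. Let $\hat\jmath$ be the smallest minimizer of $D_j$, and put $\hat m=m_{\hat\jmath}$.

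The distinct sizes among $\lceil q^jn\rceil$, $0<q<1$, form such a grid, which we call *standard*. The thinned grid in the theorem of Bickel and Sakov is another example. Their setting is $c=1$, scheme (B) and known scale.

Unless stated otherwise, results hold for all three schemes and both treatments of the scale. We write $\sigma_m=\sqrt{m/n}$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. The notation $Z_n\asymp_p r_n$ means that $Z_n/r_n$ and $r_n/Z_n$ are both bounded in probability.

## 3 Behavior of the rule for arbitrary continuous F

No limit law is assumed in this section.

**Theorem 1.** *Let $F$ be continuous and $n\ge n_0$. For every $j$:*

*(a) $D_j\ge\kappa\,(m_j/n+\iota/m_j+e^{-m_j})$ almost surely.*

*(b) $P(D_j\le\delta)\le C_p\,(\delta/\sigma_{m_j})^p$ for all $\delta>0$ and all integers $p\ge1$.*

*The constants depend only on $c,q_1,q_2$, and $C_p$ also on $p$.*

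*Proof.* Write $m=m_j$, $l=m_{j+1}$ and $D=D_j$.

(a) We compare the two distributions at the origin, where their values do not depend on the data. Let $k_m=\lfloor cn/m\rfloor$. In the absence of ties,
$$L_m^*(0)=\pi_m(k_m),\qquad L_m^*(0-)=\pi_m(k_m+1)=\pi_m(k_m)\rho_m .$$
Here $\rho_m$ equals $(1-1/(n-k_m))^m$ for (B), $(1-m/(n-k_m))_+$ for (S), and $e^{-m/n}$ for (P). Hence
$$2D\ge\pi_l(k_l)(\rho_l-\rho_m).$$

Put $q_3=(1+q_2)/2$. Since $(k_l+1)/n\le(c+1)/l$, there is a constant $m^\dagger$ such that $l/(n-k_l-1)\le q_3m/n$ whenever $m\ge m^\dagger$. For such $m$, schemes (B) and (P) have $\rho_m\le e^{-m/n}$ and $\rho_l\ge e^{-q_3m/n}$. Scheme (S) has $\rho_m\le1-m/n$ and $\rho_l\ge1-q_3m/n$. The ratios $\pi_l(i+1)/\pi_l(i)$ do not increase with $i$, so
$$\pi_l(k_l)\ge\rho_l^{k_l}\ge(1-q_3m/n)^{cn/(q_1m)}\ge(1-q_3)^{c/q_1}.$$
We conclude that
$$D\ge\kappa m/n\quad\text{if } m\ge m^\dagger\text{ and }Y_1,\dots,Y_{k_l+2}\text{ are distinct.}\tag{2}$$

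For (P), letting $x\to-\infty$ gives $D\ge e^{-l}-e^{-m}\ge e^{-m}$. Together with (2), this proves (a).

For (B) and (S), $\pi_m(k_m)$ is within $2m/n$ of $\phi(m)=(1-c/m)^m$. Since $(\log\phi)'(t)\ge c^2/(2t^2)$ for $t>c$, we get $D\ge\kappa/m-4m/n$. If $m\ge m^\dagger$, combine this with (2). If $m<m^\dagger$, it bounds $D$ below by a positive constant for $n\ge n_0$.

(b) By (1) and part (a), the criterion for (P) is at most $C$ times the criterion for (B) or (S). It therefore suffices to treat (P). Since $\sigma_m\le1$, we may assume $\delta\le\delta_0$, a small constant depending on $p$. By (a) we may also assume $\delta\ge\kappa(m/n+e^{-m})$. Thus $m$ is large when $\delta_0$ is small.

Put $k=n/m$, $\theta=m/l$, $\Lambda=(2c+5)/q_1$, and $i_s=\lceil\Lambda^sk\rceil$ for $1\le s\le p+1$. Then
$$\delta k\ge\kappa,\qquad 2\theta i_s<i_{s+1},\qquad i_{p+1}\le n/2.$$
Let $\mathcal G_s=\sigma(Y_1,\dots,Y_{i_s})$. The variables $\hat a_m,\hat a_l,\hat b_m,\hat b_l$ are $\mathcal G_1$-measurable. So for $s\le p$ the points
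$$x_s=\hat a_m(Y_{i_s}-\hat b_m),\qquad z_s=\hat b_l+x_s/\hat a_l$$
are $\mathcal G_s$-measurable. We have
$$L_m^*(x_s)=e^{-(i_s-1)/k}\ge e^{-\Lambda^p},\qquad L_l^*(x_s)=e^{-N(z_s)/(\theta k)}.$$
Suppose $\delta_0\le e^{-\Lambda^p}/2$. Taking logarithms and using $\delta k\ge\kappa$, we see that $D\le\delta$ implies each of the events
$$E_s=\{|N(z_s)-\theta i_s|\le C_1\delta k\},\qquad s=1,\dots,p,$$
with $C_1$ independent of $\delta_0$. Decrease $\delta_0$ until $C_1\delta_0\le(1/q_2-1)/2$. On $E_s$ we then have
$$N(z_s)-i_s\ge(\theta-1)k/2,\qquad N(z_s)<i_{s+1}.$$
Since $\min(N(z_s),i_{s+1})$ is $\mathcal G_{s+1}$-measurable, $E_s\in\mathcal G_{s+1}$.

Condition on $\mathcal G_s$. If $z_s\ge Y_{i_s}$, then $E_s$ fails. Otherwise the Markov property of order statistics shows that $N(z_s)-i_s$ is binomial with $n'=n-i_s$ trials. Whatever the success probability, Stirling's formula bounds the binomial mass at an integer $i\in[1,n'/2]$ by
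$$\{n'/(2\pi i(n'-i))\}^{1/2}\le i^{-1/2}.$$
The event $E_s$ allows at most $2C_1\delta k+1\le C\delta k$ values, all in $[\kappa k,n'/2]$. Hence $P(E_s\mid\mathcal G_s)\le C\delta\sqrt k$. Successive conditioning gives $P(E_1\cap\dots\cap E_p)\le(C\delta\sqrt k)^p$. □

Summing (b) over the grid gives a geometric series, and hence the following.

**Corollary 1.** *Under the conditions of Theorem 1, for all $\delta,t>0$,*
$$P(D_j\le\delta\text{ and }\sigma_{m_j}\ge t\delta\text{ for some }j)\le C_pt^{-p}.$$

## 4 Confidence bounds for extreme percentiles

From now on $F$ lies in a max-domain of attraction and $a_n$ is a normalizing sequence. We use the following standard facts (de Haan and Ferreira [2006], Section 1.1). We have $\|L_n-G\|\to0$, where $G$ is a rescaling of
$$G_\gamma(x)=\exp\{-c(1+\gamma x)_+^{-1/\gamma}\},\qquad G_0(x)=\exp(-ce^{-x}),$$
and $\gamma\in\mathbb R$ is the extreme value index. Moreover,
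$$a_m\big(Q(s/m)-b_m\big)\to G^{-1}(e^{-s})\quad\text{locally uniformly in }s>0.\tag{3}$$
By (3), the $a_m$ that we defined for the estimated scale form a normalizing sequence.

Fix $\alpha\in(0,1)$. With known scale, the upper confidence bound of Bickel and Sakov for $b_n$ is
$$Y_1-a_n^{-1}(L^*_{\hat m})^{-1}(\alpha).\tag{4}$$
To avoid $a_n$, fix an integer $\nu\ge2$. Let $Y_1^*\ge Y_2^*\ge\cdots$ be the ordered resample at size $\hat m$, and put
$$J^*(t)=P^*\{\hat b_{\hat m}\le Y_1^*+t(Y_1^*-Y_\nu^*)\},\qquad \hat t=\inf\{t:J^*(t)\ge1-\alpha\}.$$
The event is taken to fail if the resample has fewer than $\nu$ points. The second bound is
$$Y_1+\hat t\,(Y_1-Y_\nu),\tag{5}$$
defined arbitrarily if $\hat t$ is infinite. With estimated scale, neither $\hat m$ nor (5) uses any knowledge of $F$.

The population counterpart of $L_m^*$ is $K_m=L_m$ for (B) and (S), and $K_m(x)=\exp\{-m(1-F(b_m+x/a_m))\}$ for (P). In all cases $\|K_m-L_m\|\le1/m$. Put
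$$e_m=\|K_m-G\|,\qquad\tau_m=a_m(\hat b_m-b_m),\qquad\lambda_m=a_m/\hat a_m.$$
Lemma 2 supplies a variable $R_M$ with $L^p$ norm at most $C_p\sigma_M$. Simultaneously for all $m\le M$, it bounds $\|L_m^*-K_m(\tau_m+\lambda_m\,\cdot)\|$ and the errors in the levels of the empirical quantiles.

### 4.1 Validity of the rule

**Theorem 2.** *For every $F$ in a max-domain of attraction, continuous or not,*
$$\hat m\xrightarrow{p}\infty,\qquad\hat m/n\xrightarrow{p}0,\qquad\|L^*_{\hat m}-L_n\|\xrightarrow{p}0.$$
*The coverage probabilities of (4) and (5) tend to $1-\alpha$.*

*Proof.* Let $M_n'\to\infty$ and $M_n=o(n)$. By Lemma 2 and (3), $\tau_m\to0$ and $\lambda_m\to1$ in probability, uniformly over $M_n'\le m\le M_n$. Since $e_m\to0$ and $G$ is continuous,
$$\max_{M_n'\le m\le M_n}\|L_m^*-G\|\xrightarrow{p}0.\tag{6}$$
Applying this to two adjacent grid points of order $\sqrt n$ gives $D_{\hat\jmath}\xrightarrow{p}0$.

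*Large sizes.* Write $Y_i=Q(V_{(i)})$ with uniform order statistics $V_{(i)}$. The variables $nV_{(i)}$ converge jointly to the points of a Poisson process, and the limit in (3) is strictly decreasing. So any fixed number of top observations are distinct with probability tending to one. Fix $\epsilon>0$. By (2), with probability tending to one, $D_j\ge\kappa\epsilon$ for all $j$ with $m_j\ge\epsilon n$. Hence $\hat m/n\xrightarrow{p}0$.

*Bounded sizes.* Theorem 1(a) excludes these when $F$ is continuous. For (P), the bound $D_j\ge e^{-m_j}$ holds for every $F$. There remain (B) and (S) with $F$ discontinuous.

Let $\mathcal R$ be the closure of the range of $F$, and let $\mathcal R^s=\{v^s:v\in\mathcal R\}$. Fix $l<m$. By the Glivenko–Cantelli theorem, $L_m^*$ is within $o_p(1)$ of $F^m$ composed with an affine map, and likewise for $l$. So $\|L_m^*-L_l^*\|$ is at least the Hausdorff distance between $\mathcal R^m$ and $\mathcal R^l$, minus $o_p(1)$.

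Suppose this distance is zero. Then $v\mapsto v^{l/m}$ preserves $\mathcal R$ and its complement in $[0,1]$. A jump of $F$ gives an open interval $I$ in the complement, and so $I^{(l/m)^i}$ lies in the complement for all $i\ge1$. With $n_i=\lceil(m/l)^i\rceil$, the range of $L_{n_i}$ then omits an interval converging to $I$. This contradicts uniform convergence to the continuous $G$. Only finitely many pairs $l<m$ lie below a given bound, so $\hat m\xrightarrow{p}\infty$.

There are now deterministic $M_n'\to\infty$ and $M_n=o(n)$ with $P(M_n'\le\hat m\le M_n)\to1$. The third limit follows from (6). The coverage statements follow from Lemma 3. □

### 4.2 Optimality of the selected size

We assume that there are constants $A<\infty$, $\eta>0$ and $m_*$ with the following properties. We take $m_*>3c+2$, and so large that $Q(c/m)>Q(2c/m)$ for $m\ge m_*$.

**(A.1)** $F$ is continuous, $\gamma\ge-1$, and $a_m|Q(s/m)-Q(t/m)|\le A|s-t|$ for $s,t\in[c/2,3c]$ and $m\ge m_*$.

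**(A.2)** If $m_*\le l\le m$, then $e_m\le Ae_l$. If also $q_1\le l/m\le q_2$, then $e_l\ge(1+\eta)e_m$.

To compare these with the conditions of Bickel and Sakov, put
$$u(y)=Q(e^{-y}),\qquad g(y)=u''(y)/u'(y).$$
Then $g(y)$ is the derivative of $(1-F)/F'$ at $u(y)$, and their von Mises conditions say that $g(y)\to\gamma$. This gives $u'(y+z)/u'(y)\to e^{\gamma z}$ locally uniformly, which implies the Lipschitz bound in (A.1). Condition (A.2) holds whenever $e_m$ is regularly varying with a negative index. In particular it holds under their expansion (10), that is, $K_m=G+m^{-\beta}A_1+o(m^{-\beta})$ in sup norm with $A_1\ne0$.

Define
$$r_n=\min_{m_*\le m\le n}(e_m+\sigma_m).$$

**Theorem 3.** *Assume (A.1) and (A.2).*

*(a) For every $p\ge1$ and $n\ge n_0$,*
$$\big(E\|L^*_{\hat m}-L_n\|^p\big)^{1/p}\le C_pr_n.$$
*The constants depend on $F$ only through $A,\eta,m_*$ and an upper bound for $(1+|x|)G'(x)$.*

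*(b) With the minimum taken over all sizes, on or off the grid,*
$$\|L^*_{\hat m}-L_n\|\asymp_p r_n,\qquad \min_m\|L_m^*-L_n\|\asymp_pr_n.$$
*Consequently $E\|L^*_{\hat m}-L_n\|\le C\,E\min_m\|L_m^*-L_n\|$ for large $n$.*

*(c) The coverage errors of (4) and (5) are $O(r_n^{1-\epsilon})$ for every $\epsilon>0$.*

*(d) If $e_m\asymp m^{-\beta}$, then $r_n\asymp n^{-\beta/(2\beta+1)}$ and $\hat m\asymp_pn^{1/(2\beta+1)}$.*

*Proof.* For $\gamma\ge-1$ the function $(1+|x|)G'(x)$ is bounded, so
$$\|G(\tau+\lambda\,\cdot)-G\|\le C(|\tau|+|\lambda-1|),\qquad\lambda>0.\tag{7}$$
If $R_M$ is below a small constant, Lemma 2 and (A.1) give $|\tau_m|+|\lambda_m-1|\le CR_M$ for $m_*\le m\le M$. Therefore
$$\big|\,\|L_m^*-G\|-e_m\big|\le CR_M,\qquad m_*\le m\le M.\tag{8}$$
For larger $R_M$, (8) is trivial.

(a) Let $m^\circ$ attain $r_n$. We may assume $m^\circ\le q_1n$, since otherwise $r_n\ge\sqrt{q_1}$. Let $j_0$ be the largest index with $m_{j_0+1}\ge m^\circ$. Then $m_{j_0}\le Cm^\circ$. By (8) and (A.2),
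$$D_{\hat\jmath}\le D_{j_0}\le2Ae_{m^\circ}+CR_{m_{j_0}},\qquad\text{so}\qquad (ED_{\hat\jmath}^p)^{1/p}\le C_pr_n.\tag{9}$$

For $t\ge1$ put $M=\min(n,nt^4r_n^2)$. Apply Markov's inequality, and Corollary 1 with $\delta=tr_n$. Outside an event of probability $C_pt^{-p}$,
$$D_{\hat\jmath}\le tr_n,\qquad\hat m\le M,\qquad R_M\le t^3r_n.$$
If $m_{\hat\jmath+1}\ge m_*$, then (A.2) and (8) give
$$\eta e_{\hat m}\le e_{m_{\hat\jmath+1}}-e_{\hat m}\le D_{\hat\jmath}+CR_M.$$
Using (8) once more,
$$e_{\hat m}+\sigma_{\hat m}+\|L^*_{\hat m}-G\|\le Ct^3r_n.\tag{10}$$
If $m_{\hat\jmath+1}<m_*$, Theorem 1(a) gives $\kappa\le tr_n$, and (10) is trivial. Since $p$ is arbitrary, the left side of (10) has every $L^p$ norm of order at most $r_n$. Finally, $\|L_n-G\|\le e_n+1/n\le Cr_n$.

(b) We have $r_n\to0$. Also $e_m>0$ for each $m$, as is seen at $x=0$ for (B) and (S), and as $x\to-\infty$ for (P). Hence $m^\circ\to\infty$, $m^\circ/n\to0$ and $j_0\to\infty$. Iterating (A.2) along the grid gives $e_n\le A(1+\eta)^{-j_0}r_n$. Since $r_n\ge n^{-1/2}$, it follows that $\|L_n-G\|=o(r_n)$. So it suffices to bound $\min_m\|L_m^*-G\|$ from below.

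Fix a large $t$, and put $\delta=t^{-3}r_n$ and $M=nt^2\delta^2$. Let $n$ be large. By Lemmas 2 and 4, outside an event of probability $C/t$, we have $R_M\le t^2\delta$, and every $m$ with $\|L_m^*-G\|\le\delta$ lies in $[m_*,M]$. For such an $m$, (8) would give
$$r_n\le e_m+\sigma_m\le\delta+Ct^2\delta+t\delta\le Cr_n/t,$$
which is false for large $t$. Hence $\limsup_nP(\min_m\|L_m^*-G\|\le t^{-3}r_n)\le C/t$. With (a), this proves (b).

(c) By Theorem 1(a), $\hat m/n+\iota/\hat m\le CD_{\hat\jmath}$. By (9) and (10), the variable $\Delta$ of Lemma 3 therefore has every $L^p$ norm of order at most $r_n$. Apply that lemma with $\delta=r_n^{1-\epsilon/2}$, and use Markov's inequality with $p>2/\epsilon$.

(d) This follows from the definition of $r_n$ and from (10). □

**Example.** Condition (A.2) cannot be dropped, even under von Mises conditions. Take scheme (B) and the known scale $a_m=1$. For $i\ge2$ let $u'=\theta_i=1+(-1)^i/i$ on $I_i=[10^i+1,10^{i+1}]$. Interpolate smoothly and monotonically in the gaps, with $u''=O(1/i)$. Then $g\to0$.

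If $\log(m/c)$ lies in $I_i$ at distance at least $z$ from its ends, then $\|K_m-G_0(\cdot/\theta_i)\|\le C(e^{-z}+1/m)$. By Lemma 2 and (7), the same bound holds for $L_m^*$, $m\le M$, after adding $CR_M$.

Take $n=\lceil\exp(1.25\cdot10^{i+1})\rceil$. Up to constants, $I_i$ corresponds to $m\in[n^{0.08},n^{0.8}]$ and $I_{i+1}$ to $m\in[n^{0.8},n^8]$. Grid points of order $n^{1/3}$ show that $D_{\hat\jmath}=O_p(n^{-1/4})$. By Theorem 1(a), $\hat m/n+1/\hat m=O_p(n^{-1/4})$. Thus $L^*_{\hat m}$ is within $O_p(n^{-1/20})$ of $G_0(\cdot/\theta_i)$. On the other hand, both $L_n$ and $L_m^*$ with $m=\lceil n^{0.9}\rceil$ are within $O_p(n^{-1/20})$ of $G_0(\cdot/\theta_{i+1})$. Along this subsequence the error of the rule has order $1/i\asymp1/\log\log n$, while the oracle error is $O_p(n^{-1/20})$.

### 4.3 Minimax rates

Bickel and Sakov ask in their Section 3.3 whether the rule attains the minimax rate for estimating $L_n$. We answer this for a finite endpoint and the known scale $a_m=m$. For $\beta>0$ and $0<\zeta<1$, let $\mathcal F(\beta,\zeta)$ consist of those $F$ for which $Q$ is absolutely continuous and
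$$-Q'(v)=\theta+v^\beta w(v),\quad0<v<1,\qquad\text{with }1\le\theta\le2,\quad|w-1|\le\zeta .$$

**Theorem 4.** *For every $\beta>0$ and all sufficiently small $\zeta$,*
$$\inf_{\hat L}\sup_{F\in\mathcal F(\beta,\zeta)}E\|\hat L-L_n\|\asymp n^{-\beta/(2\beta+1)},$$
*where the infimum is over all estimators. The estimator $L^*_{\hat m}$ attains this rate uniformly over the class, for every $\beta$ under (P), and for $\beta\le1$ under (B) and (S). For $\beta>1$, its error under (B) and (S) is $\asymp_pn^{-1/3}$.*

*Proof.* Here $G(x)=\exp\{-(c-x/\theta)_+\}$, and (A.1) holds uniformly over the class. To check (A.2), put for $0<s<m$
$$x(s)=m(Q(s/m)-b_m)=\theta(c-s)-m^{-\beta}I(s),\qquad I(s)=\int_c^st^\beta w(t/m)\,dt.$$
Then $K_m(x(s))$ equals $e^{-s}$ or $(1-s/m)^m$, and
$$G(x(s))=\exp\{-(s+m^{-\beta}I(s)/\theta)_+\}.$$
Points outside the range of $x(\cdot)$ change the supremum defining $e_m$ by at most $e^{-m}$. The positive part vanishes only for $s\le s_m$, where $s_m=O(m^{-\beta})$. There $|K_m-G|$ increases with $s$, so we may restrict to $s\ge s_m$. Uniformly in such $s$,
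$$K_m(x(s))-G(x(s))=e^{-s}\Big\{\frac{I(s)}{\theta m^\beta}-\frac{\iota s^2}{2m}\Big\}+O(m^{-2\beta}+\iota m^{-2}).\tag{11}$$
Also $I(s)=(1+O(\zeta))(s^{\beta+1}-c^{\beta+1})/(\beta+1)$.

Let $\beta'=\beta$ for (P), and $\beta'=\min(\beta,1)$ otherwise. By (11),
$$m^{\beta'}e_m=S(\theta)+O(\zeta)+o(1)$$
uniformly over the class, where $S(\theta)$ is bounded away from $0$ and $\infty$. When $\beta=\iota=1$, the two terms in (11) cannot cancel, because $I(c)=0$. Thus (A.2) holds uniformly for small $\zeta$, and Theorem 3 gives the stated rates for $L^*_{\hat m}$.

For the lower bound put $v_0=n^{-1/(2\beta+1)}$ and $\epsilon=\zeta v_0^\beta/2$. Define $Q_0(0)=Q_1(0)=0$ and
$$-Q_0'(v)=1+v^\beta,\qquad -Q_1'(v)=1+v^\beta+\epsilon\big(1_{(0,v_0]}(v)-1_{(v_0,2v_0]}(v)\big).$$
Both distributions lie in the class, with $\theta=1$ and $\theta=1+\epsilon$. Their densities $f_0,f_1$ agree except on an interval of length $O(v_0)$, on which both equal $1+O(v_0^\beta)$. Hence $\int\sqrt{f_0f_1}\ge1-C/n$.

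The two limit laws differ by at least $\kappa\epsilon$ at $x=-1$. By (11), each $L_n^{(i)}$ is within $O(n^{-\min(\beta,1)})=o(\epsilon)$ of its limit. Le Cam's two-point inequality now bounds the minimax risk below by
$$\tfrac14\|L_n^{(0)}-L_n^{(1)}\|\Big(\int\sqrt{f_0f_1}\Big)^{2n}\ge\kappa\epsilon.\qquad\square$$

Suppose instead that $F$ is continuous and that its density has a positive limit and a finite one-sided derivative at a finite right endpoint. Then $-Q'(v)=\theta+vw(v)$ near $0$, where $\theta>0$ and $w$ has a finite limit, possibly zero. Expansion (11) holds with $\beta=1$ for $s\le3\log m$ wherever the positive part is not active. Beyond that range both laws are $O(m^{-2})$. For (B) and (S), $me_m$ therefore has a limit, which is positive because $I(c)=0$. By Theorem 3 the sup norm error of the rule is $\asymp_pn^{-1/3}$.

Bickel and Sakov obtain $n^{-1/4}$ in this case because their equation (30) takes the stochastic error to be of order $m/\sqrt n$. Lemma 2 shows that it is $O_p(\sqrt{m/n})$.

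### 4.4 Normal and related tails

For the normal distribution $e_m$ decays logarithmically, and (A.2) fails. We replace it by the following condition, in which $y_m=\log(m/c)$.

**(A.3)** $F$ is continuous. For large $y$, $u$ is four times continuously differentiable, $u'>0$ and $g'\ne0$. Moreover $g(y)\to0$ and $yg''(y)/g'(y)\to-\vartheta$ for some $\vartheta>1$. The grid is standard, and the scale is known, with $a_m=1/u'(y_m)$ for large $m$.

For $c=1$ this is the scale $a_m=mF'(b_m)$ that Bickel and Sakov use in the Gumbel case.

**Theorem 5.** *Assume (A.3), and put $s_n=|g'(\log n)|\log\log n$. Then*
$$\|L^*_{\hat m}-L_n\|\asymp_ps_n,\qquad\min_m\|L_m^*-L_n\|\asymp_ps_n,$$
*whereas $\|G-L_n\|\asymp|g'(\log n)|\log n$.*

For the normal distribution, Mills' ratio $\mu(x)=\int_0^\infty e^{-xt-t^2/2}dt$ satisfies $\mu^{(i)}(x)\sim(-1)^ii!\,x^{-i-1}$. At $x=u(y)\sim\sqrt{2y}$ we have $g=\mu'$, $g'=\mu\mu''\sim2x^{-4}$ and $g''=\mu(\mu\mu'')'\sim-8x^{-6}$. So (A.3) holds with $\vartheta=2$, and $s_n\asymp\log\log n/(\log n)^2$. The condition also holds for non-exponential Weibull distributions ($\vartheta=2$) and for the lognormal ($\vartheta=3/2$).

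*Proof.* The function $|g'|$ is eventually decreasing and is regularly varying with index $-\vartheta$. Hence $|g(y)|\asymp y|g'(y)|$. The last assertion now follows from Lemma 5(i), since $G=G_0$. Write $y=y_n$ and $T_m=\int_{y_m}^y|g'|$. The same lemma gives, for all sufficiently large $m\le n$,
$$\kappa T_m-C|g'(y_m)|\le\|K_m-L_n\|\le CT_m+C|g'(y_m)|.\tag{12}$$

*Upper bound.* Choose a grid point $M=m_{j_0}\asymp ny^{-2\vartheta-4}$. Then $R_M=o_p(|g'(y)|/y)$. By Lemma 5(ii) and (iii), with probability tending to one,
$$|D_j/d(y_{m_j})-1|\le C/y_{m_j}$$
for all $j\ge j_0$ with $m_j$ above a fixed constant. Here $d\asymp|g'|$, and $t\,d(t)$ is eventually decreasing.

By Theorem 2, $\hat m\xrightarrow{p}\infty$. If $\hat m<M$, the inequality $D_{\hat\jmath}\le D_{j_0}$ therefore gives
$$\frac{y_M}{y_{\hat m}}\le\frac{d(y_{\hat m})}{d(y_M)}\le1+\frac{C}{y_{\hat m}},$$
that is, $y_M-y_{\hat m}\le C$. In either case $y-y_{\hat m}\le C\log y$ with probability tending to one. By (12), $\|K_{\hat m}-L_n\|=O_p(s_n)$.

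Also $D_{\hat\jmath}\le D_{j_0}=O_p(|g'(y)|)$, so Corollary 1 gives $\sigma_{\hat m}=O_p(|g'(y)|)$. By Lemma 5(iii), $\|L^*_{\hat m}-K_{\hat m}\|=O_p(|g'(y)|)$.

*Lower bound.* Fix a large $t$, and put $\delta=2t^{-3}s_n$ and $M=nt^2\delta^2$. Suppose that $\|L_m^*-L_n\|\le t^{-3}s_n$ for some $m$. For large $n$, Lemma 5(i) gives $\|L_m^*-G_{g(y)}\|\le\delta$. By Lemma 4(i), $m\ge\log(\kappa/\delta)\to\infty$. By Lemmas 2 and 4(ii), outside an event of probability $C/t$, we also have $m\le M$ and $R_M\le t^2\delta$.

Then $y-y_m\ge\log y$, so
$$T_m\ge\kappa s_n,\qquad T_m/|g'(y_m)|\ge\kappa\min(y_m,\log y)\to\infty.$$
Since $1/m=o(|g'(y_m)|)$, (12) and Lemma 5(iii) give $\|L_m^*-L_n\|\ge\kappa s_n-Cs_n/t$. This is a contradiction for large $t$. □

## References

K. Athreya and J. Fukuchi. Bootstrapping extremes of i.i.d. random variables. In *Proceedings of the Conference on Extreme Value Theory and Applications*, volume 3, pages 23–29, 1993.

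F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, 24:055009, 2008.

P. Bertail, C. Haefke, D. Politis, and H. White. Subsampling the distribution of diverging statistics with applications to finance. *Journal of Econometrics*, 120:295–326, 2004.

P. Bertail, D. Politis, and J. Romano. On subsampling estimators with unknown rate of convergence. *Journal of the American Statistical Association*, 94:569–579, 1999.

P. Bickel, F. Götze, and W. van Zwet. Resampling fewer than n observations: gains, losses, and remedies for losses. *Statistica Sinica*, 7:1–31, 1997.

P. Bickel and A. Sakov. On the choice of m in the m out of n bootstrap and confidence bounds for extrema. *Statistica Sinica*, 18:967–985, 2008. Statements and numbering are quoted from the manuscript of June 27, 2005.

V. Chernozhukov and I. Fernández-Val. Inference for extremal conditional quantile models, with an application to market and birthweight risks. *Review of Economic Studies*, 78:559–589, 2011.

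J. Cohen. The penultimate form of approximation to normal extremes. *Advances in Applied Probability*, 14:324–339, 1982.

C. Dalitz and F. Lögler. moonboot: an R package implementing m-out-of-n bootstrap methods. *The R Journal*, 2025. arXiv:2412.05032.

P. Deheuvels, D. Mason, and G. Shorack. Some results on the influence of extremes on the bootstrap. *Annales de l'Institut Henri Poincaré B*, 29:83–103, 1993.

J. Fukuchi. *Bootstrapping extremes of random variables*. PhD thesis, Iowa State University, 1994.

M. I. Gomes and L. de Haan. Approximation by penultimate extreme value distributions. *Extremes*, 2:71–85, 1999.

F. Götze and A. Račkauskas. Adaptive choice of bootstrap sample sizes. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, pages 286–309, 2001.

L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

P. Hall and A. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12:1079–1084, 1984.

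D. Politis and J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22:2031–2050, 1994.

## A Appendix

**Lemma 1.** *For $1\le i\le m$, the resamples (B) and (S) can be coupled so that their $i$ largest values agree with probability at least $1-im/n$.*

*Proof.* Draw $m$ indices with replacement. Then replace each repeated draw by an unused index, chosen uniformly. The result is a uniform $m$-subset. Mark those of its members that are new or were drawn more than once. The expected number of marks is at most $2\binom m2/n\le m^2/n$. By symmetry, the member of any given rank is marked with probability at most $m/n$. The top $i$ values agree if none of the top $i$ members is marked. □

**Lemma 2.** *Let $F$ be arbitrary and $1\le M\le n$. Represent $X_i=Q(V_i)$ with iid uniform $V_i$. There is a variable $R_M$ with $(ER_M^p)^{1/p}\le C_p\sigma_M$ for all $p\ge1$, such that on $\{R_M\le1\}$ the following hold for every size $m\le M$.*

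*(i) $\|L_m^*-K_m(\tau_m+\lambda_m\,\cdot)\|\le R_M$.*

*(ii) For $t\in\{c,2c\}$ with $t<m$, we have $\hat Q(t/m)=Q(s/m)$ for some $s$ with $|s-t|\le R_M$.*

*Proof.* Let $U_n$ be the empirical distribution function of the $V_i$, and put
$$Z=\sup_v\frac{|U_n(v)-v|}{v+1/M}.$$
Let $v_0=1/(2M)$. Apply Doob's inequality to the martingale $(U_n(v)-v)/(1-v)$ on $[0,v_0]$, and to the reverse martingale $U_n(v)/v-1$ on $[v_0,1]$. Since $nv_0\ge1/2$, the $L^p$ norm of $U_n(v_0)-v_0$ is at most $C_p\sqrt{v_0/n}$. Hence $(EZ^p)^{1/p}\le C_p\sigma_M$.

Suppose $Z\le1/2$. Let $s=mv$, and let $\hat s$ be $mU_n(v)$ or $mU_n(v-)$. Then
$$|\hat s-s|\le Z(1+s),\qquad\min(s,\hat s)\ge(s-1)/2.$$

For (i), take $v=1-F(x)$, so that $N(x)=nU_n(v-)$. On $[0,m]$, the derivatives of $e^{-s}$ and $(1-s/m)^m$ are at most $e^{-s/2}$ in absolute value. With Lemma 1, this bounds the norm in (i) by $CZ+m/n$.

For (ii), let $v$ be the $(\lfloor tn/m\rfloor+1)$th smallest $V_i$. Then $\hat Q(t/m)=Q(v)$, $|\hat s-t|\le m/n$ and $s\le2\hat s+1\le C$.

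Both claims therefore hold with $R_M=C(Z+M/n)$ and $C$ large. □

**Lemma 3.** *Let*
$$\Delta=\|L^*_{\hat m}-G\|+\hat m/n+\iota/\hat m+\|L_n-G\|+1/n.$$
*For small $\delta>0$, the coverage errors of (4) and (5) are at most $C\delta\log^{\nu-1}(1/\delta)+P(\Delta>\delta)$.*

*Proof.* Let $W_1,W_2,\dots$ be iid standard exponential variables, and put $\xi_i=\exp(-W_1-\dots-W_i)$. Define
$$\varphi_t(v,w)=1\{(1+t)G^{-1}(v)-tG^{-1}(w)\ge0\},\qquad J(t)=E\varphi_t(\xi_1,\xi_\nu).$$
Then $J$ is a continuous distribution function, and $\varphi_t$ is monotone in each argument. We first show that on $\{\Delta\le\delta\}$,
$$\|J^*-J\|\le\omega:=C\delta\log^{\nu-1}(1/\delta).$$
By Lemma 1 it suffices to treat (B) and (P).

Condition on the data and write $m=\hat m$. For $i\le\nu$, the variables $Z_i=\hat a_m(Y_i^*-\hat b_m)$ can be represented jointly as $(L_m^*)^{-1}(\xi_i')$. For (P), $\xi_i'=\xi_i$, and there are at least $\nu$ points when $\xi_\nu>e^{-m}$. In that scheme $e^{-m}\le\|L_m^*-G\|\le\delta$. For (B), Rényi's representation gives
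$$\xi_i'=\exp\Big(-\sum_{s\le i}\frac{mW_s}{m-s+1}\Big),\qquad|\xi_i'-\xi_i|\le\nu^2/m.$$
In both cases $|G(Z_i)-\xi_i|\le\delta':=\nu^2\delta$ for $i\le\nu$, provided $\xi_\nu>\delta'$.

The event $\{\delta'<\xi_\nu<\xi_1<1-\delta'\}$ fails with probability at most $C\delta\log^{\nu-1}(1/\delta)$. On this event, the indicator defining $J^*(t)$ is $\varphi_t(G(Z_1),G(Z_\nu))$. It equals $\varphi_t(\xi_1,\xi_\nu)$ unless $\varphi_t$ is nonconstant on the square with center $(\xi_1,\xi_\nu)$ and side $2\delta'$. By monotonicity, $\varphi_t$ is then nonconstant on one of the four edges. Given the coordinate of the center perpendicular to that edge, this confines the other coordinate to an interval of length $2\delta'$.

On $\delta'<w<v<1$, the density of $(\xi_1,\xi_\nu)$ is
$$\frac{\log^{\nu-2}(v/w)}{(\nu-2)!\,v}\le\frac{\log^{\nu-2}(1/\delta')}{\max(v,w)}.$$
Each edge thus contributes probability at most $2\delta'\log^{\nu-1}(1/\delta')$. This proves the bound on $\|J^*-J\|$. The same argument, applied to the original sample, gives $\|J_n-J\|\le\omega$ for $J_n(t)=P(b_n\le Y_1+t(Y_1-Y_\nu))$. Here we may assume $\|L_n-G\|+1/n\le\delta$, since otherwise the lemma is trivial.

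Choose $t_\pm$ with $J(t_\pm)=1-\alpha\pm2\omega$. On $\{\Delta\le\delta\}$ we have $t_-\le\hat t\le t_+$. Hence the coverage error of (5) is at most $3\omega+P(\Delta>\delta)$. For (4), bracket $(L^*_{\hat m})^{-1}(\alpha)$ between $G^{-1}(\alpha\pm2\delta)$ in the same way. □

**Lemma 4.** *Let $F$ be continuous, let $n\ge n_0$, and let $H$ be any rescaling of $G_\gamma$ with $\gamma\ge-1$.*

*(i) Almost surely, $\|L_m^*-H\|\ge\kappa(m/n+\iota/m+e^{-m})$ for every size $m$.*

*(ii) For all $\delta,t>0$, $P(\|L_m^*-H\|\le\delta\text{ and }\sigma_m\ge t\delta\text{ for some size }m)\le C/t$.*

*The constants are uniform over $|\gamma|\le1/2$.*

*Proof.* (i) The law $H$ is continuous, while the last jump of $L_m^*$ is $1-\pi_m(1)\ge m/(2n)$. For (P), also compare the limits at $-\infty$. For (B) and (S), the difference at the origin is at least
$$e^{-c}-(1-c/m)^m-2m/n\ge\kappa/m-2m/n.$$

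(ii) We may assume that $\delta$ is small, since $\sigma_m\le1$. Suppose $\|L_m^*-H\|\le\delta$. By (i), $m$ is large and $m/n$ is small. So some $j$ satisfies $m\le m_{j+1}<m_j\le Cm$. By (i) and (1),
$$\sup_x\big|e^{-mN(x)/n}-H(\hat a_m(x-\hat b_m))\big|\le C\delta.$$

For $l\in\{m_j,m_{j+1}\}$, let $\tilde L_l$ be the bootstrap law under (P) with estimated scale. Raise both terms in the last display to the power $l/m\in[1,C]$. Max-stability of $H$ gives
$$\|\tilde L_l-G_\gamma(\tau+\lambda\,\cdot)\|\le C\delta$$
for some random $\tau$ and $\lambda>0$. Now $\tilde L_l(0)=e^{-c}+O(l/n)$, $\tilde L_l(-1)=e^{-2c}+O(l/n)$ and $l/n\le C\delta$. Therefore $\tau=O(\delta)$ and $\lambda=\bar\lambda+O(\delta)$, where $\bar\lambda=-G_\gamma^{-1}(e^{-2c})$.

By (7), both $\tilde L_{m_j}$ and $\tilde L_{m_{j+1}}$ are within $C\delta$ of $G_\gamma(\bar\lambda\,\cdot)$, and hence within $C\delta$ of each other. Since $\sigma_{m_j}\ge\sigma_m$, Corollary 1 completes the proof. □

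**Lemma 5.** *Assume (A.3). Let $m$ be large, and write $y=y_m$.*

*(i) $\|K_m-G_{g(y)}\|\le C|g'(y)|$. Also $\|G_\gamma-G_{\gamma'}\|\asymp|\gamma-\gamma'|$ for $|\gamma|,|\gamma'|\le1/2$.*

*(ii) If $l=qm+O(1)$, then $\|K_m-K_l\|=d(y)(1+O(1/y))$. Here $d\asymp|g'|$, and $y\,d(y)$ is eventually decreasing.*

*(iii) $\|L_m^*-K_m\|\le C(R_M+1/m)$ for $m\le M\le n$.*

*Proof.* Terms of order $1/m$ do not affect these statements, so we use the Poisson form of $K_m$. Put
$$h_y(z)=\frac{u(y+z)-u(y)}{u'(y)},\qquad\gamma=g(y),\qquad\epsilon=g'(y).$$
Then
$$K_m(h_y(z))=G_0(z),\qquad\log h_y'(w)=\int_0^wg(y+v)\,dv.$$
We have $\epsilon=o(1/y)$, $\gamma\log y\to0$ and $|G_0'(z)|+|G_0''(z)|\le Ce^{-|z|}$.

In (i) and (ii) we work on $|z|\le(\vartheta+2)\log y$, where the points $z'$ below satisfy $z'-z=o(1)$. Outside this range all the laws being compared have tail mass $O(y^{-\vartheta-2})=o(|\epsilon|/y)$.

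(i) Since $\log h_y'(w)=\gamma w+O(|\epsilon|w^2)$, we have $h_y(z)=\int_0^{z'}e^{\gamma w}dw$ with $z'=z+O(|\epsilon||z|^3)$. Thus $G_\gamma(h_y(z))=G_0(z')=G_0(z)+O(|\epsilon|)$.

For the second claim, put $\psi_\gamma(z)=\int_0^zwe^{\gamma(w-z)}dw\ge0$. At $x=\int_0^ze^{\gamma w}dw$,
$$\partial_\gamma G_\gamma(x)=-G_0'(z)\psi_\gamma(z).$$
For $|\gamma|\le1/2$ this is uniformly bounded. At $x=1$ it is negative and bounded away from zero.

(ii) Put $s=\log(m/l)=\log(1/q)+O(1/m)$. By (A.3), $g'(y+v)=\epsilon(1+O(|v|/y))$ for $v=O(\log y)$. Hence, for $w=O(\log y)$,
$$h'_{y-s}(w)=e^{\gamma w}\Big(1+O\Big(\frac{1+w^2}{y}\Big)\Big),\qquad h_y'(w)-h'_{y-s}(w)=s\epsilon we^{\gamma w}\Big(1+O\Big(\frac{1+w^2}{y}\Big)\Big).$$
Integrate the second relation and apply the mean value theorem. The solution of $h_{y-s}(z')=h_y(z)$ satisfies
$$z'-z=s\epsilon\,\psi_\gamma(z)\big(1+O((1+z^2)/y)\big).$$
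At the point $h_y(z)$, therefore,
$$K_l-K_m=G_0(z')-G_0(z)=s\epsilon\,G_0'(z)\psi_\gamma(z)+O(|\epsilon|/y).$$

Let $\chi(\gamma)=\sup_zG_0'(z)\psi_\gamma(z)$. For $|\gamma|\le1/2$ we have $\psi_\gamma(z)\le z^2e^{|z|/2}$ and $|\partial_\gamma\psi_\gamma(z)|\le|z|^3e^{|z|/2}$. So $\chi$ is positive and Lipschitz there, and the supremum is attained on a fixed compact set. The expansion in (ii) follows with
$$d(y)=\log(1/q)\,|g'(y)|\,\chi(g(y)).$$
Almost everywhere, $(\log d)'=g''/g'+O(|g'|)=-(\vartheta+o(1))/y$. Since $\vartheta>1$, $y\,d(y)$ is eventually decreasing.

(iii) Choose $y_*$ so that $|g|\le1/2$ on $[y_*,\infty)$. Where $y+z\ge y_*$, the density of $K_m$ at $h_y(z)$ is $G_0'(z)/h_y'(z)\le Ce^{-|z|/2}$. Below that range, $K_m\le\exp(-me^{-y_*})\le C/m$. Thus $\|K_m(\tau+\cdot)-K_m\|\le C(|\tau|+1/m)$.

Here $\lambda_m=1$. If $R_M$ is small, Lemma 2(ii) gives $|\tau_m|\le CR_M$, and the claim follows from Lemma 2(i). If $R_M$ is not small, the claim is trivial. □
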